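# The Bethe and Sinkhorn Marginals of Low Rank Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

A non-negative $N\times N$ matrix defines a random permutation, in which each permutation has probability proportional to its term in the permanent. The Sinkhorn and Bethe permanents are optima of concave programs, and the optimal solutions of these programs are commonly used as estimates of the marginals of this permutation. We ask how accurate these estimates are for matrices of low rank.

For matrices of non-negative rank at most $k$, we show that the error, summed over all $N^2$ entries, is $O(\min\{k^2,\sqrt{Nk}\})$. We prove a matching lower bound for both approximations and all $50\le k\le N$. Thus for fixed $k$ the total error of the marginals is bounded, although the error in the logarithm of the permanent can be of order $k\log(N/k)$ (Anari, Charikar, Shiragur and Sidford, 2020). At the cost of a factor $\log 2k$, the upper bound extends to matrices of ordinary rank $k$, and to all matrices whose doubly stochastic scaling has entries at most $k/N$.

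The proofs rest on an inequality showing that the permanental minors along any row of a positive matrix nearly solve the matrix scaling problem. We give consequences for dense regular bipartite graphs, contingency tables and profile maximum likelihood.

## 1 Introduction

Let $A$ be a non-negative $N\times N$ matrix with positive permanent. Draw a permutation $\sigma$ with probability $\prod_i A_{i,\sigma(i)}/\mathrm{perm}(A)$, and let $P_{ij}=\Pr(\sigma(i)=j)$. In inference problems, the matrix $P$ is often what one wants from the permanent. It is the posterior distribution in data association, and it is the E-step of the EM algorithm for profile maximum likelihood (PML) [OSS+04].

Computing $P$ exactly is hard, and there are two standard substitutes. The first is the doubly stochastic scaling $Q$ of $A$, which attains the Sinkhorn permanent. The second is the matrix $B$ that attains the Bethe permanent, which is the target of belief propagation [HJ09, Von13].

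Anari, Charikar, Shiragur and Sidford [ACSS20] proved that the optimal *values* of both programs approximate $\mathrm{perm}(A)$ within a factor $\exp(O(k\log(2N/k)))$ when $A$ has non-negative rank $k$, and that this is tight. For matrices with $k$ distinct columns, their witness is $P$ itself. So $P$ is nearly optimal for the Sinkhorn program, and Pinsker's inequality gives
$$\|P-Q\|_1=O\big(\sqrt{Nk\log(2N/k)}\big),$$
where $\|\cdot\|_1$ is the sum of the absolute values of the entries. This suggests a question: *how far are the optimal solutions from the true marginals when the rank is small, and must the distance grow with $N$?*

In this work we show that it does not grow with $N$. The worst-case distance has order $\min\{k^2,\sqrt{Nk}\}$. For fixed $k$, matrix scaling therefore gives the mean of every statistic $\sum_i c_{i,\sigma(i)}$ with $|c_{ij}|\le1$ up to an additive constant, even though such a statistic can have standard deviation of order $\sqrt N$.

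The dependence on $k$ is also different from that of the values. Block diagonal matrices, which are extremal in [ACSS20], suggest an error of order $k$. However, errors made in $\Theta(k)$ separate places can each be forced through $\Theta(k)$ further classes of columns, and this produces $k^2$.

**Organization of the paper.** Section 2 fixes notation, and Section 3 states the results and discusses related work. Section 4 proves the upper bounds, first for distinct columns, then for low non-negative rank, and finally for arbitrary matrices. Section 5 proves the lower bound. Section 6 gives the application to PML.

### 1.1 Overview of Techniques

A relative entropy bound loses a factor $\sqrt N$ when it is converted to an $\ell_1$ bound. We therefore compare the equations that $P$ and $Q$ satisfy.

Row $i$ of $P$ is obtained by multiplying the columns of $A$ by the permanental minors along row $i$ and then normalizing. Apply the same multipliers to all rows. We deduce from the Alexandrov–Fenchel inequality that column $j$ of the resulting row stochastic matrix has sum at least $1-\sum_r P_{rj}^2$. Hence every row of $P$ is a row of a scaling of $A$ whose column sums have total error $O(k)$.

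The difficulty is that different rows use different scalings. With $k$ distinct columns, a coordinatewise minimum combines them into one. In general, we transform each scaling into an electrical potential, driven by $O(k)$ units of current, on the bipartite graph with conductances $Q$. We then bound how much a unit current can make the potential vary over the neighbors of a vertex, summed over all vertices, when each vertex chooses its own worst current.

For non-negative rank $k$, Foster's theorem on an auxiliary graph with $k$ vertices bounds this sum by $8k$. When no factorization is available, we use local medians and a halving argument, which costs a logarithmic factor.

## 2 Preliminaries

Throughout, $N\ge2$ and $A\in\mathbb R_{\ge0}^{N\times N}$ has positive permanent. We write $A_i$ for row $i$, and $A^{ij}$ for $A$ with row $i$ and column $j$ deleted. The non-negative rank of $A$ is the least number of non-negative rank one matrices that sum to $A$. The all ones matrix is $J$, and $x_+=\max(x,0)$. All implied constants are absolute.

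For doubly stochastic $X$, let
$$\mathrm U(A,X)=\sum_{i,j}X_{ij}\log\frac{A_{ij}}{X_{ij}},\qquad \mathrm V(X)=\sum_{i,j}(1-X_{ij})\log(1-X_{ij}).$$
The function $\mathrm U$ is strictly concave in $X$ where it is finite. The function $\mathrm U+\mathrm V$ is concave on doubly stochastic matrices [Von13].

**Definition 2.1.** The *marginals* of $A$ are $P_{ij}=A_{ij}\,\mathrm{perm}(A^{ij})/\mathrm{perm}(A)$. The *Sinkhorn marginals* $Q$ maximize $\mathrm U(A,\cdot)$ over doubly stochastic matrices, and the *Bethe marginals* $B$ maximize $\mathrm U(A,\cdot)+\mathrm V$. If $A$ is positive, $B$ may be any maximizer. If $A$ has zeros, $B$ may be any limit point of maximizers for $A+\eta J$ as $\eta\downarrow0$.

For either objective $\Phi$, a limit point $X$ of maximizers $X_\eta$ for $A+\eta J$ is a maximizer for $A$. Indeed, for $\eta\le\eta_0$ we have
$$\Phi(A+\eta_0J,X_\eta)\ge\Phi(A+\eta J,X_\eta)\ge\max\Phi(A,\cdot),$$
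and we let $\eta\to0$ and then $\eta_0\to0$.

We use two parameters of $Q$:
$$F=\|Q\|_F^2=\sum_{i,j}Q_{ij}^2,\qquad \kappa=\frac12\Big(\sum_i\max_jQ_{ij}+\sum_j\max_iQ_{ij}\Big).$$
The last inequality in the next lemma is a case of the Fan–Hoffman rank bound; see [Lav26b].

**Lemma 2.2.** $1\le F\le\kappa\le\mathrm{rank}(Q)$.

*Proof.* The first two inequalities hold because the rows and columns of $Q$ are probability vectors. For the third, form the matrix whose $i$th column is a column of $Q$ containing the maximum of row $i$. It is column stochastic, so its eigenvalues have modulus at most one, and at most $\mathrm{rank}(Q)$ of them are non-zero. Its trace is $\sum_i\max_jQ_{ij}$. The same argument applies to $Q^\top$. ∎

For non-negative arrays with the same total mass, let $\mathrm{KL}(X\|Y)=\sum X\log(X/Y)$ and $H^2(X,Y)=\sum(\sqrt X-\sqrt Y)^2$. For arrays of mass $N$ we have the standard inequalities
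$$H^2(X,Y)\le\mathrm{KL}(X\|Y)\le\sum\frac{(X-Y)^2}{Y},\qquad H^2(X,Y)\le\|X-Y\|_1\le2\sqrt{N\,H^2(X,Y)}.\tag{1}$$

We also need two classical results.

**Lemma 2.3** (Alexandrov–Fenchel inequality for permanents; see [vL81]). Fix $n-2$ positive rows of length $n$. Let $\langle u,w\rangle$ be the permanent of the matrix obtained by appending the rows $u$ and $w$. If $u$ is positive and $w$ is real, then $\langle u,w\rangle^2\ge\langle u,u\rangle\langle w,w\rangle$.

**Lemma 2.4** (Foster [Fos49]). Consider a graph on $k$ vertices with conductances $C_{st}\ge0$. For $s,t$ in the same component, let $R_{st}$ be the effective resistance, that is, the least constant such that $(f_s-f_t)^2\le R_{st}\sum_{a<b}C_{ab}(f_a-f_b)^2$ for all $f$. Then the sum of $C_{st}R_{st}$ over the edges $s<t$ is at most $k-1$.

## 3 Results

Our main result bounds the error of both approximations independently of the dimension.

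**Theorem 3.1** (Marginals of low non-negative rank matrices). If $A$ has non-negative rank at most $k$, then
$$\|P-Q\|_1+\|P-B\|_1=O\big(\min\{k^2,\sqrt{Nk}\}\big).$$

Both terms in the minimum are needed, and the Bethe approximation is no better than the Sinkhorn approximation in the worst case.

**Theorem 3.2** (Lower bound). For all $50\le k\le N$, there is an $N\times N$ matrix with entries in $\{0,1,2\}$ and at most $k$ distinct columns such that both $\|P-Q\|_1$ and $\|P-B\|_1$ are $\Omega(\min\{k^2,\sqrt{Nk}\})$.

The next result applies to every matrix.

**Theorem 3.3** (Marginals of arbitrary matrices). For every $A$,
$$\|P-Q\|_1+\|P-B\|_1=O\big(\min\{F\kappa\log2\kappa,\ \sqrt{NF}\}\big).$$
In particular, the left side is $O(\min\{k^2\log2k,\sqrt{Nk}\})$ if $A$ has ordinary rank at most $k$, or if all entries of $Q$ are at most $k/N$.

By Theorem 3.2, the bound for ordinary rank is optimal up to the factor $\log2k$. We do not know whether this factor is necessary.

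If $A$ is the biadjacency matrix of a $d$-regular graph, then $Q=A/d$. This gives the following corollary.

**Corollary 3.4.** Let $\mathcal M$ be a uniformly random perfect matching of a $d$-regular bipartite graph with $N$ vertices on each side. Then
$$\sum_{\text{edges }e}\Big|\Pr(e\in\mathcal M)-\frac1d\Big|=O\Big(\frac{N^2}{d^2}\log\frac{2N}d\Big).$$

For matrices with few distinct columns, the case that arises in PML, we obtain an explicit bound for each column.

**Theorem 3.5** (Distinct columns). Suppose that $A$ has at most $k$ distinct columns and that column $j$ occurs $\phi_j$ times. Then
$$\sum_i|P_{ij}-Q_{ij}|\le\frac{2(k-1)}{\phi_j}.$$
Consequently $\|P-Q\|_1\le2k(k-1)$.

For example, draw an $r\times c$ contingency table $T$ with fixed margins and probability proportional to $\prod_{a,b}\omega_{ab}^{T_{ab}}/T_{ab}!$. This is Fisher's noncentral hypergeometric law. It is the law of the block counts of $\sigma$ when $A$ has constant blocks $\omega_{ab}$ with sizes given by the margins. Apply Theorem 3.5 to $A$ and $A^\top$, and note that the errors in each row and column sum to zero. It follows that every $\mathbb E\,T_{ab}$ is within $\min(r,c)-1$ of the value given by iterative proportional fitting, for all margins and all positive weights.

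### 3.1 Related work

**Permanent approximations.** Gurvits [Gur11] proved that the Bethe permanent is a lower bound on the permanent. Anari and Rezaei [AR18] proved the tight ratio $2^{N/2}$ by evaluating the Bethe objective at $P$. The low rank bounds of [ACSS20] develop that idea and are the closest work to ours.

More recently, Lavi [Lav26a, Lav26b] found the maximum permanent of a stochastic matrix of given ordinary rank. Nguyen [Ngu26] proved sharp upper bounds of Bethe type for stochastic matrices with small entries. These results concern the value of the permanent. Entropy proofs of such results also bound $\mathrm{KL}(P\|Q)$, but the resulting $\ell_1$ bounds grow at least like $\sqrt N$. The term $\sqrt{Nk}$ in Theorem 3.1 is an estimate of this kind. Our main contributions are the dimension-free term and the lower bound.

**Marginals.** With two distinct columns, $P$ gives the inclusion probabilities of rejective sampling, which Hájek [Háj64] compared with those of Poisson sampling. Darroch's theorem on the mean and mode of a sum of Bernoulli variables [Dar64] is closely related to that case, and Lemma 4.2 can be read as a multivariate analogue of it.

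Granet and Joos [GJ23] proved that every edge of a regular robust expander of linear degree has probability $(1+o(1))/d$. Their estimate holds edge by edge and also covers non-bipartite graphs. Corollary 3.4 controls the average over edges, but it needs no expansion and gives relative error $O(1/N)$ at linear degree. For large-$N$ limits that relate weighted permutations to entropic optimal transport, see [HLP20, DLP26]. Our bounds make no assumption on a spectral gap or on the ratios between entries.

## 4 The Bethe and Sinkhorn marginals for structured matrices

In this section we prove Theorems 3.1, 3.3 and 3.5.

It suffices to treat positive matrices. Adding $\eta J$ raises the rank and the non-negative rank by at most one, and it preserves equality of columns. As $\eta\to0$, the quantities $P,Q,F,\kappa$ converge to those of $A$, and $B$ is a limit point by definition.

For positive $A$, the matrix $Q$ is obtained by multiplying the rows and columns of $A$ by positive numbers. This operation preserves both ranks and each of $P,Q,B$. By uniqueness of $Q$, equal columns of $A$ remain equal in $Q$. **For the rest of this section we assume that $A=Q$ is positive and doubly stochastic.**

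For a positive vector $y$ of column multipliers, define
$$q_{rj}(y)=\frac{Q_{rj}y_j}{(Qy)_r},\qquad\mu_j(y)=\sum_rq_{rj}(y),\qquad\delta(y)=\sum_j(1-\mu_j(y))_+ .$$
The matrix $q(y)$ is row stochastic, so $\delta(y)$ also equals $\sum_j(\mu_j(y)-1)_+$. Multiplying $y$ by a positive scalar does not change these quantities.

### 4.1 Permanental minors as approximate scalings

We start with a three-term consequence of Lemma 2.3, similar to Fenchel's inequality for mixed volumes.

**Lemma 4.1.** Let $C$ be a positive square matrix and $u$ a positive row vector. Let $K(v,t)$ be the permanent of $C$ with row $t$ replaced by $v$, divided by $\mathrm{perm}(C)$. Put $z_t=K(u,t)$. Then for all $r,t$,
$$z_r^2K(C_r,t)+z_t^2K(C_t,r)\le2z_rz_t .$$

*Proof.* For $r=t$ equality holds. Otherwise, let $\langle v,v'\rangle$ be the permanent of $C$ with rows $r,t$ replaced by $v,v'$, divided by $\mathrm{perm}(C)$. This form is symmetric, and
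$$\langle C_r,C_t\rangle=1,\quad\langle u,C_t\rangle=z_r,\quad\langle u,C_r\rangle=z_t,\quad\langle C_r,C_r\rangle=K(C_r,t),\quad\langle C_t,C_t\rangle=K(C_t,r).$$
The vector $w=z_rC_r-z_tC_t$ satisfies $\langle u,w\rangle=0$. Since $\langle u,u\rangle>0$, Lemma 2.3 gives $\langle w,w\rangle\le0$, which is the claim. ∎

Let $W_{ij}=\mathrm{perm}(Q^{ij})/\mathrm{perm}(Q)$, and let $y^{(i)}$ be row $i$ of $W$. Then $(Qy^{(i)})_i=1$, so
$$q_i(y^{(i)})=P_i.\tag{2}$$
The next lemma is the key inequality of the paper.

**Lemma 4.2.** Fix a row $i$, and let $q=q(y^{(i)})$ and $\mu=\mu(y^{(i)})$. For every column $j$,
$$\sum_r\frac{(P_{rj}-q_{rj})^2}{q_{rj}}\le\mu_j-1+\sum_rP_{rj}^2 .\tag{3}$$
Consequently,
$$\mu_j\ge1-\sum_rP_{rj}^2,\qquad\delta(y^{(i)})\le\|P\|_F^2,\qquad\mathrm{KL}(P\|Q)\le\|P\|_F^2.$$

*Proof.* We use Lemma 4.1 with $C=Q^{ij}$ and with $u$ equal to $Q_i$ without its $j$th entry. Then $z_r=W_{rj}/W_{ij}$ for $r\ne i$.

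For $r\ne i$, the number $(Qy^{(i)})_r\,\mathrm{perm}(Q)$ is the permanent of $Q$ with row $i$ replaced by $Q_r$. Expanding this permanent along column $j$ gives
$$(Qy^{(i)})_r=W_{ij}\Big(Q_{rj}+\sum_{t\ne i}Q_{tj}K(C_r,t)\Big).$$
Hence $1/q_{rj}-1=Q_{rj}^{-1}\sum_{t\ne i}Q_{tj}K(C_r,t)$. Since $P_{rj}=Q_{rj}W_{rj}$, we obtain
$$\sum_{r\ne i}P_{rj}^2\Big(\frac1{q_{rj}}-1\Big)=\sum_{r,t\ne i}Q_{rj}Q_{tj}W_{rj}^2K(C_r,t)\le\sum_{r,t\ne i}Q_{rj}Q_{tj}W_{rj}W_{tj}=(1-P_{ij})^2 .$$
For the inequality, we symmetrized in $r,t$ and applied Lemma 4.1. By (2), the omitted term $r=i$ equals $P_{ij}(1-P_{ij})$. Therefore $\sum_rP_{rj}^2/q_{rj}\le1+\sum_rP_{rj}^2$. The left side of (3) is $\sum_rP_{rj}^2/q_{rj}-2+\mu_j$, so (3) follows.

The first two consequences hold because the left side of (3) is non-negative. Summing (3) over $j$ and using (1) gives $\mathrm{KL}(P\|q)\le\|P\|_F^2$. Finally, $\log(Q_{rj}/q_{rj})$ is a function of $r$ plus a function of $j$, so it has the same sum against $P$ as against $Q$. Thus $\mathrm{KL}(P\|q)-\mathrm{KL}(P\|Q)=\mathrm{KL}(Q\|q)\ge0$. ∎

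The Bethe marginals have similar properties. We derive them from the well-known stationarity condition for the Bethe program (see [Von13]).

**Lemma 4.3.** We have $\mathrm{KL}(B\|Q)\le\|B\|_F^2$. Moreover, there is a positive vector $y$ with $\delta(y)\le\|B\|_F^2$ and $\|q(y)-B\|_1\le2\|B\|_F^2$.

*Proof.* Optimality of $B$ gives $\mathrm{KL}(B\|Q)\le\mathrm V(B)-\mathrm V(Q)$. The first claim follows because $0\le(1-x)\log(1-x)+x\le x^2$ on $[0,1]$.

For the second claim, it suffices to find $y$ with
$$q_{rj}(y)\ge B_{rj}-B_{rj}^2\quad\text{for all }r,j,\tag{4}$$
since $q(y)$ and $B$ have the same total mass. Delete each row and column in which $B$ has an entry equal to one. The right side of (4) vanishes on the deleted entries, so if nothing remains then any $y$ works.

Otherwise, the remaining block has all entries below one and maximizes the Bethe objective of the corresponding block of $Q$. It has no zero entry, because moving a distance $t$ toward the uniform matrix would then gain $\Omega(t\log(1/t))$ and lose $O(t)$. Stationarity therefore gives positive numbers $a_r,y_j$ such that $B_{rj}(1-B_{rj})=a_rQ_{rj}y_j$ on this block.

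For each remaining row $r$, these numbers sum to less than one. Choose $y_j>0$ on the deleted columns so small that $a_r(Qy)_r\le1$ for every remaining row. Then (4) holds. ∎

**Lemma 4.4.** For $X\in\{P,B\}$, we have $H^2(X,Q)\le\mathrm{KL}(X\|Q)\le\|X\|_F^2\le2e^6F$.

*Proof.* Only the last inequality remains to be proved. Write $\mathrm{KL}(X\|Q)$ as the sum of the non-negative terms $X_{ij}\log(X_{ij}/Q_{ij})-X_{ij}+Q_{ij}$. A term with $X_{ij}>e^3Q_{ij}$ is at least $2X_{ij}\ge2X_{ij}^2$. Hence
$$\|X\|_F^2\le e^6F+\tfrac12\mathrm{KL}(X\|Q)\le e^6F+\tfrac12\|X\|_F^2 .\qquad∎$$

Together with (1), this gives
$$\|P-Q\|_1+\|B-Q\|_1=O(\sqrt{NF}).\tag{5}$$

### 4.2 The distinct column case

We combine the vectors $y^{(i)}$ by the monotonicity argument familiar from markets with gross substitutes.

*Proof of Theorem 3.5.* The rows of $P$ and the vectors $y^{(i)}$ are constant on classes of equal columns. In particular $P_{rj}\le1/\phi_j$, so Lemma 4.2 gives
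$$\mu_j(y^{(i)})\ge1-1/\phi_j\quad\text{for all }j .$$
This also holds for the all ones vector $y^{(0)}$, for which $q(y^{(0)})=Q$.

Fix a column $c$. Rescale each of $y^{(0)},\dots,y^{(N)}$ so that its $c$th coordinate is one, and let $y^*$ be their coordinatewise minimum. Since $Qy^*\le Qy^{(i)}$,
$$y_j^*=y_j^{(i)}\quad\Longrightarrow\quad q_{rj}(y^*)\ge q_{rj}(y^{(i)})\text{ for all }r.\tag{6}$$
For each $j$, some $i$ satisfies the hypothesis of (6). So $\mu_j(y^*)\ge1-1/\phi_j$, and the total deficit of each class is at most one. The column sums add up to $N$ and are constant on classes. Hence $\mu_c(y^*)\le1+(k-1)/\phi_c$.

For $j=c$, every $i$ satisfies the hypothesis of (6). By (2), this gives $q_{ic}(y^*)\ge\max(P_{ic},Q_{ic})$ for every row $i$. Therefore
$$\sum_i|P_{ic}-Q_{ic}|=2\sum_i\max(P_{ic},Q_{ic})-2\le2\mu_c(y^*)-2\le\frac{2(k-1)}{\phi_c}.\qquad∎$$

### 4.3 Reduction to an electrical network

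Consider the bipartite graph whose $2N$ vertices are the rows and the columns. Define
$$M=\begin{pmatrix}0&Q\\Q^\top&0\end{pmatrix},\qquad L=I-M,\qquad\mathcal E(h)=h^\top Lh=\sum_{i,j}Q_{ij}(h_i-h_j)^2 .$$
We use $i,r$ for rows, $j$ for columns, and $x,w$ for vertices of either kind. The entries of $Lg$ sum to zero for every $g$. Let $\mathcal G$ be the set of potentials $g$ with $\sum_x((Lg)_x)_+\le1$, that is, those driven by at most one unit of current. Note that $\mathcal G=-\mathcal G$. Define
$$\mathrm{dev}_x(g)=\min_{c\in\mathbb R}\sum_wM_{xw}|g_w-c|,\qquad s_x=\sup_{g\in\mathcal G}\mathrm{dev}_x(g),\qquad S=\sum_{\text{rows }i}s_i .$$
The minimum over $c$ is attained at any median of $g$ under the distribution $M_x$.

**Lemma 4.5.** For every positive $y$ and every row $i$,
$$\|q_i(y)-Q_i\|_1\le10\,\delta(y)\,s_i+4H^2(q_i(y),Q_i).$$

*Proof.* We omit the argument $y$ from $q,\mu,\delta$. Let $Y=Qy$, and rescale $y$ so that $Y_i=1$. Let $\psi(t)=t/(1+t)$. Set $g_j=\psi(y_j)$ on columns and $g_r=\psi(Y_r)$ on rows. We first bound the current that drives $g$.

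For $a,t>0$,
$$\psi(a)-\psi(t)+\psi'(a)(t-a)=\frac{(t-a)^2}{(1+a)^2(1+t)}\le\Big(\frac ta-1\Big)\big(\psi(t)-\psi(a)\big).$$
Take $a=Y_r$ and $t=y_j$, and average with weights $Q_{rj}$. The term with $\psi'$ vanishes, and we get $0\le(Lg)_r\le\sum_j(q_{rj}-Q_{rj})g_j$. Since $0<g<1$, summing over rows gives
$$\sum_r(Lg)_r\le\sum_j(\mu_j-1)g_j\le\delta.$$

For a column $j$, we have $\sum_rQ_{rj}/Y_r=\mu_j/y_j$. Since $\psi(t)$ is a convex function of $1/t$, Jensen's inequality gives $\sum_rQ_{rj}g_r\ge\psi(y_j/\mu_j)$. Using $0\le t\psi'(t)\le1/4$, we obtain
$$(Lg)_j\le\psi(y_j)-\psi(y_j/\mu_j)\le\tfrac14(\log\mu_j)_+\le\tfrac14(\mu_j-1)_+ .$$
The positive entries of $Lg$ thus sum to at most $5\delta/4$. By homogeneity, $\mathrm{dev}_i(g)\le5\delta s_i/4$.

Now write
$$y_j-1=4\big(g_j-\tfrac12\big)+\omega_j,\qquad\text{where}\quad0\le\omega_j=\frac{(y_j-1)^2}{y_j+1}\le2(\sqrt{y_j}-1)^2 .$$
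Let $\mathbb E$ denote the average over $j$ with weights $Q_{ij}$. Since $q_{ij}=Q_{ij}y_j$ and $\mathbb Ey=1$,
$$\|q_i-Q_i\|_1=\mathbb E|y-\mathbb Ey|\le4\,\mathbb E|g-\mathbb Eg|+2\,\mathbb E\omega\le8\,\mathrm{dev}_i(g)+4H^2(q_i,Q_i).\qquad∎$$

**Corollary 4.6.** $\|P-Q\|_1+\|B-Q\|_1=O(F(1+S))$.

*Proof.* For $P$, apply Lemma 4.5 to each row $i$ with $y=y^{(i)}$. Sum over $i$, using (2) and Lemmas 4.2 and 4.4.

For $B$, take $y$ from Lemma 4.3 and put $q=q(y)$. By Lemma 4.4, both $\delta(y)$ and $\|q-B\|_1$ are $O(F)$. By (1), also $H^2(q,Q)\le2\|q-B\|_1+2H^2(B,Q)=O(F)$. Lemma 4.5 now gives $\|q-Q\|_1=O(F(1+S))$, and the triangle inequality finishes the proof. ∎

It remains to bound $S$. We use two properties of potentials.

**Lemma 4.7.** Let $g\in\mathcal G$.

(a) For every real $\tau$, we have $\sum_{(x,w):\,g_x\le\tau\le g_w}M_{xw}(g_w-g_x)\le2$.

(b) If $h$ is obtained by clipping $g$ to an interval of length $\Delta$, then $\mathcal E(h)\le\Delta$.

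*Proof.* For any vertex set $Z$,
$$\sum_{w\in Z,\,x\notin Z}M_{xw}(g_w-g_x)=\sum_{w\in Z}(Lg)_w\le1.$$
For $Z=\{g>\tau\}$ and for $Z=\{g\ge\tau\}$, all terms on the left are non-negative. Every non-zero term in (a) occurs for at least one of these two sets, which proves (a).

For (b), we have $(h_x-h_w)^2\le(h_x-h_w)(g_x-g_w)$. Hence $\mathcal E(h)\le h^\top Lg=(h-\min h)^\top Lg\le\Delta$. ∎

We will also use that clipping maps a median of $g$ to a median of $h$, under any distribution.

### 4.4 Generalization to low non-negative rank matrices

**Lemma 4.8.** If $Q$ has non-negative rank $k$, then $S\le8k$.

*Proof.* Write $Q=\sum_{t=1}^k\alpha_ta_tb_t^\top$, where $\alpha_t>0$ and $a_t,b_t$ are probability vectors on the rows and the columns respectively. Put $\rho_{it}=\alpha_ta_t(i)$, so that $\sum_t\rho_{it}=1$. Give the set $\{1,\dots,k\}$ the conductances $C_{st}=\sum_i\rho_{is}\rho_{it}$, and let $R_{st}$ be the effective resistances.

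Fix $g\in\mathcal G$, and let $m_t$ be a median of $g$ under $a_t$. For each column $j$, the rows $i$ for which $m_t$ lies weakly between $g_i$ and $g_j$ have $a_t$-mass at least $1/2$. For these rows $|g_i-g_j|\ge|g_j-m_t|$. Since $Q_{ij}\ge\alpha_ta_t(i)b_t(j)$, Lemma 4.7(a) with $\tau=m_t$ gives
$$\sum_jb_t(j)|g_j-m_t|\le\frac4{\alpha_t}.\tag{7}$$

We next show that
$$|m_s-m_t|\le2R_{st}\qquad\text{whenever }C_{st}>0.\tag{8}$$
Clip $g$ to the interval between $m_s$ and $m_t$, obtaining $h$. Let $m'_1,\dots,m'_k$ be the clipped medians. Then
$$\sum_{u<v}C_{uv}(m'_u-m'_v)^2=\sum_i\mathrm{Var}_{u\sim\rho_i}(m'_u)\le\sum_u\alpha_u\sum_ia_u(i)(h_i-m'_u)^2\le2\sum_u\alpha_u\mathrm{Var}_{a_u}(h)\le2\mathcal E(h).$$
The first inequality bounds a variance by the second moment about $h_i$. The second holds because a median is within one standard deviation of the mean. The third bounds $\mathrm{Var}_{a_u}(h)$ by the second moment about $h_j$ and averages over $j\sim b_u$. By Lemma 4.7(b), it follows that $(m_s-m_t)^2\le2R_{st}|m_s-m_t|$. This proves (8).

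In the definition of $\mathrm{dev}_i(g)$, take $c=m_s$ and average over $s\sim\rho_i$. Since $Q_{ij}=\sum_t\rho_{it}b_t(j)$, the bounds (7) and (8) give
$$\mathrm{dev}_i(g)\le4\sum_ta_t(i)+2\sum_{s,t:\,C_{st}>0}\rho_{is}\rho_{it}R_{st}.$$
The right side does not depend on $g$, so it bounds $s_i$. Summing over $i$ and applying Lemma 2.4 gives $S\le4k+4(k-1)$. ∎

*Proof of Theorem 3.1.* By Lemma 2.2, $F\le k$. Corollary 4.6 and Lemma 4.8 give the bound $O(k^2)$, and (5) gives the bound $O(\sqrt{Nk})$. ∎

### 4.5 Generalization to arbitrary matrices

We now show that $S=O(\kappa\log2\kappa)$ for every $Q$. Given $g\in\mathcal G$, let $m_x$ be any median of $g$ under $M_x$. The next lemma takes the place of Foster's theorem.

**Lemma 4.9.** There is a vector $\gamma\ge0$, depending only on $Q$, with $\|\gamma\|_1\le108F$ and the following property. For every $g\in\mathcal G$, every choice of medians and every $x$,
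$$\sum_wM_{xw}|m_x-m_w|\le\gamma_x .$$

*Proof.* Let $L^\dagger$ be the pseudoinverse of $L$. For vertices $x,w$, regard $M_x-M_w$ as a column vector and put $r_{xw}=(M_x-M_w)^\top L^\dagger(M_x-M_w)$. This vector is orthogonal to the constants, which form the kernel of $L$. So for every $h$,
$$\big((Mh)_x-(Mh)_w\big)^2\le r_{xw}\,\mathcal E(h).$$
Since $M$ and $L$ commute,
$$\sum_{x,w}M_{xw}r_{xw}=2\,\mathrm{tr}(ML^\dagger ML)\le2\,\mathrm{tr}(M^2)=4F .$$

If $m'_x$ is a median of $h$ under $M_x$, then
$$|m'_x-(Mh)_x|\le\mathrm{dev}_x(h)\le\sum_wM_{xw}|h_w-(Mh)_x|\le\sum_wM_{xw}|(Lh)_w|+\sum_wM_{xw}|(Mh)_w-(Mh)_x| .$$
The eigenvalues of $L$ lie in $[0,2]$, so $\|Lh\|_2^2\le2\mathcal E(h)$. Cauchy–Schwarz now gives $(m'_x-(Mh)_x)^2\le\beta_x\mathcal E(h)$, where
$$\beta_x=4\|M_x\|_2^2+2\sum_wM_{xw}r_{xw},\qquad\sum_x\beta_x\le16F .$$
It follows that $(m'_x-m'_w)^2\le3(\beta_x+\beta_w+r_{xw})\mathcal E(h)$.

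Let $h$ be $g$ clipped to the interval between $m_x$ and $m_w$. Then we may take $m'_x=m_x$ and $m'_w=m_w$, and Lemma 4.7(b) gives $|m_x-m_w|\le3(\beta_x+\beta_w+r_{xw})$. The lemma follows with $\gamma_x=3\sum_wM_{xw}(\beta_x+\beta_w+r_{xw})$. ∎

We still have to control vertices whose potential is far from the median over their neighbors. For a fixed $g\in\mathcal G$, define
$$\pi_x=(g_x-m_x)_+,\qquad(Te)_x=\sum_{w:\,g_w>m_x}M_{xw}e_w,\qquad\varepsilon_x=\max_wM_{xw}.$$
Inequalities and minima of vectors are taken coordinatewise. We have $\|\varepsilon\|_1=2\kappa$. The map $T$ is linear, and $0\le Te\le Me\le\|e\|_1\varepsilon$ for $e\ge0$.

**Lemma 4.10** (Halving). If $0\le e\le\pi$, then there is a vector $e'$ with $0\le e'\le\pi$ such that
$$\min(\pi,Te)\le20\varepsilon+e'\qquad\text{and}\qquad\|e'\|_1\le\tfrac12\|e\|_1 .$$

*Proof.* Let $e'=(\min(\pi,Te)-20\varepsilon)_+$. Only its norm needs to be bounded.

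Place mass $e_w$ at the point $g_w$ of the real line. Sweep from left to right, and mark a point as soon as the mass after the previous mark, up to and including that point, reaches $20$. The number $\nu$ of marks is at most $\|e\|_1/20$. Every interval without a mark has mass less than $20$.

Call a vertex $x$ *crossing* if $m_x\le\tau\le g_x$ for some mark $\tau$. At least half of the distribution $M_x$ lies on vertices with potential at most $m_x$. Applying Lemma 4.7(a) at each mark gives
$$\sum_{x\text{ crossing}}\pi_x\le4\nu.\tag{9}$$
So the crossing vertices contribute at most $4\nu$ to $\|e'\|_1$.

Now let $x$ be non-crossing. The terms of $(Te)_x$ for which $[m_x,g_w]$ contains no mark sum to at most $20\varepsilon_x$. Hence $e'_x$ is at most the sum of $M_{xw}e_w$ over those $w$ for which $[m_x,g_w]$ contains a mark $\tau$. For such a mark, $g_x<\tau$ because $x$ is non-crossing. We sum over all these pairs $(x,w)$ in two groups.

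- The pairs with $w$ crossing contribute at most $4\nu$. This follows from (9), $e\le\pi$ and $\sum_xM_{xw}=1$.
- If $w$ is non-crossing, then $m_w>\tau$. So $e_w\le\pi_w\le g_w-\tau\le g_w-g_x$. By Lemma 4.7(a), these pairs contribute at most $2\nu$.

In total, $\|e'\|_1\le10\nu\le\|e\|_1/2$. ∎

**Lemma 4.11.** $S=O(\kappa\log2\kappa)$.

*Proof.* Define $v^{(0)}=0$ and $v^{(n+1)}=\gamma+21\varepsilon+Mv^{(n)}$. These vectors depend only on $Q$, and $\|v^{(n)}\|_1\le150\kappa n$.

Fix $g\in\mathcal G$. Let $\lambda=(Lg)_+$ and $u_x=\sum_wM_{xw}(g_w-m_x)_+$. We have $g_x-m_x=(Lg)_x+\sum_wM_{xw}(g_w-m_x)$ and $g_w-m_x\le\pi_w+|m_w-m_x|$. Therefore
$$\pi\le\lambda+u,\qquad u\le\gamma+T\pi.\tag{10}$$
In particular $\pi\le\lambda+\gamma+\min(\pi,T\pi)$. Lemma 4.10 with $e=\pi$ gives
$$\|\pi\|_1\le1+108F+40\kappa+\tfrac12\|\pi\|_1,$$
and so $\|\pi\|_1\le300\kappa$.

Let $e^{(0)}=\pi$, and obtain $e^{(n+1)}$ from $e^{(n)}$ by Lemma 4.10. We claim that
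$$\pi\le\lambda+v^{(n)}+e^{(n)}\quad\text{for all }n\ge0.\tag{11}$$
This is clear for $n=0$. If it holds for $n$, then (10) and $T\lambda\le\varepsilon$ give
$$\pi\le\lambda+\gamma+\varepsilon+Mv^{(n)}+Te^{(n)}.$$
All terms are non-negative, so we may replace $Te^{(n)}$ by $\min(\pi,Te^{(n)})$. Lemma 4.10 then gives (11) for $n+1$.

Take $n=\lceil\log_2(300\kappa)\rceil$, so that $\|e^{(n)}\|_1\le1$. By (10) and (11),
$$u\le\gamma+2\varepsilon+Mv^{(n)}\le v^{(n+1)}.$$
The same bound holds for $-g$ with the medians $-m_x$. Adding the two bounds gives $\mathrm{dev}_x(g)\le2v^{(n+1)}_x$. The right side does not depend on $g$, so $S\le300\kappa(n+1)$. ∎

*Proof of Theorem 3.3.* Combine Corollary 4.6, Lemma 4.11 and (5). The two special cases follow from Lemma 2.2 and the definition of $\kappa$. ∎

## 5 Lower bound for the Bethe and Sinkhorn marginals

We connect two classes of columns by a long path and by many small gadgets. In each gadget, both approximations send too little mass to one end. The total bias must then be carried along the whole path.

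*Proof of Theorem 3.2.* Put
$$m=2\lfloor k/50\rfloor,\qquad\ell=\big\lfloor\min\{k/2,\sqrt{N/k}\}\big\rfloor,\qquad D=5m\ell .$$
There are $\ell+1$ *hubs* $C_0,\dots,C_\ell$, each consisting of $2D$ equal columns. There are also $m$ *leaves*, each consisting of two equal columns. The rows are as follows, with all unspecified entries zero.

1. For $1\le a\le\ell$, *link $a$* consists of $2D$ rows with entry $1$ on $C_{a-1}\cup C_a$.
2. Each leaf has three rows, all with entry $1$ on that leaf. The first also has entry $2$ on $C_0$. The other two also have entry $1$ on $C_\ell$.
3. There are $D-m/2$ rows with entry $1$ on $C_0$, and $D-m/2$ rows with entry $1$ on $C_\ell$.

This is a square matrix of order $2D(\ell+1)+2m\le22m\ell^2\le N$. We take its direct sum with an all ones block to reach order $N$. The result has at most $\ell+m+2\le k$ distinct columns.

Let $X$ be doubly stochastic and supported on the non-zero entries. Define $t(X)$ so that the first rows of the leaves put total mass $m/2+t(X)$ on $C_0$. The column sums of $C_0,C_1,\dots$ then successively force each link $a$ to put mass $D-t(X)$ on $C_{a-1}$ and mass $D+t(X)$ on $C_a$. Hence
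$$\|P-X\|_1\ge2\ell\,|t(P)-t(X)|.\tag{12}$$

**The true marginals.** In a permutation of positive weight, exactly one row of each leaf is matched to a hub. Either the first row goes to $C_0$, with weight $2$, or one of the other two goes to $C_\ell$, with total weight $2$. Every feasible assignment of rows to classes arises from the same number of permutations. So the probability of the value $t$ is proportional to
$$\binom m{m/2+t}\binom{2D}{D+t}^{\ell}.$$
This is even in $t$, and therefore $t(P)=0$.

**The approximations.** Let $X$ be any maximizer of $\mathrm U+\theta\mathrm V$, where $\theta\in\{0,1\}$. Average $X$ over permutations of equal columns, of equal rows, and of the leaves together with their rows. This preserves $t(X)$, and by concavity it preserves optimality.

An invariant $X$ is determined by the mass $p$ that the first row of each leaf puts on $C_0$, and every $p\in[0,1]$ is feasible. Each other row of a leaf puts mass $(1-p)/2$ on $C_\ell$. We have $t(X)=m(p-1/2)$, and each row of link $a$ puts mass
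$$s=\frac12+\frac{p-1/2}{10\ell}$$
on $C_a$.

Spreading mass $x$ of a row evenly over $\phi$ entries equal to one contributes
$$h_\phi(x)=-x\log(x/\phi)+\theta(\phi-x)\log(1-x/\phi)$$
to the objective. Up to an additive constant, the objective is therefore
$$\Phi(p)=m\Big[p\log2+h_{2D}(p)+h_2(1-p)+2h_{2D}\big(\tfrac{1-p}2\big)+2h_2\big(\tfrac{1+p}2\big)\Big]+2D\ell\big[h_{2D}(s)+h_{2D}(1-s)\big].$$
Since $h_\phi'(x)=-\log(x/\phi)-\theta\log(1-x/\phi)-1-\theta$, we obtain
$$\begin{aligned}\frac{\Phi'(p)}m={}&\log\frac{2(1-p)^2}{p(1+p)}+\theta\log\frac{2(1+p)}{3-p}+\theta\log\frac{2D-(1-p)/2}{2D-p}\\&+\ell\Big[\log\frac{1-s}s+\theta\log\frac{2D-1+s}{2D-s}\Big].\end{aligned}$$

Let $0.49\le p<1$. We bound the terms in turn.

- The second logarithm is positive, so the first two terms sum to at most $\log\frac{4(1-p)^2}{p(3-p)}$. This decreases in $p$. At $p=0.49$ it equals $\log(1.0404/1.2299)<-0.16$.
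- Since $2D\ge20$, the third term is at most $\log(20/19)<0.06$.
- If $s\ge1/2$, the last term is at most zero, because $1\le\frac{2D-1+s}{2D-s}\le\frac s{1-s}$. Otherwise $1/2-0.001/\ell\le s<1/2$, and the last term is at most $\ell(1-2s)/s<0.01$.

Thus $\Phi'<0$ on $[0.49,1)$, and $t(X)\le-m/100$. By (12),
$$\|P-X\|_1\ge\frac{m\ell}{50}=\Omega\big(\min\{k^2,\sqrt{Nk}\}\big).\qquad∎$$

In this example each hub carries error $\Omega(k)$. So the bound for a single column in Theorem 3.5 is also tight up to a constant factor.

## 6 Implications for profile maximum likelihood

Let $\mathbf p$ be a distribution on $N$ symbols, and consider a sample of size $n$ with frequencies $f_1,\dots,f_N$. The *profile* is the multiset of non-zero frequencies. Its probability is proportional to the permanent of the matrix $A_{xj}=\mathbf p_x^{f_j}$ (see [ACSS20]), and we assume that this probability is positive. Given the profile, symbol $x$ has frequency $f_{\sigma(x)}$, where $\sigma$ is the random permutation defined by $A$.

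Let $m_1,\dots,m_k$ be the distinct non-zero frequencies, and let $m_{\max}$ be the largest. One step of the EM algorithm for PML replaces $\mathbf p$ by the expected empirical distribution given the profile, which is $Pf/n$. Using the Sinkhorn marginals gives $Qf/n$ instead.

**Corollary 6.1.** For every $\mathbf p$ and every frequency $m$, including $m=0$,
$$\sum_x\Big|\Pr(x\text{ has frequency }m\mid\text{profile})-\sum_{j:\,f_j=m}Q_{xj}\Big|\le2k .$$
Moreover,
$$\Big\|\frac{Pf}n-\frac{Qf}n\Big\|_1\le\frac{2k}n\sum_{a=1}^km_a\le\frac{m_{\max}^2(m_{\max}+1)}n .$$

*Proof.* The matrix $A$ has at most $k+1$ distinct columns. Summing the bound of Theorem 3.5 over the columns with $f_j=m$ gives the first claim. For the second, multiply the first claim by $m/n$ and sum over $m\in\{m_1,\dots,m_k\}$. Then use $k\le m_{\max}$ and $\sum_am_a\le m_{\max}(m_{\max}+1)/2$. ∎

Neither bound depends on the size of the domain or on $\mathbf p$. In particular, if no symbol appears more than polylogarithmically many times, one matrix scaling reproduces an exact EM step up to $\ell_1$ error $\mathrm{polylog}(n)/n$.
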